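# Optimal Rates for Coherent Clustering of Undirected Passive Networks on a Frequency Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reduce a network of heterogeneous, output strictly passive systems with positive real coupling to a network of at most $k$ aggregate nodes. The error is measured on a frequency band where the inverse node dynamics are bounded and the coupling is bounded away from zero. The graph may be any undirected graph with nonnegative weights whose $(k+1)$-th Laplacian eigenvalue $\lambda$ is positive. For fixed bounds on the dynamics, the error is $k^{o(1)}\log(2+\lambda)/\lambda$ when clusters may share nodes, and $k^{o(1)}\sqrt{k/\lambda}$ when they form a partition. For every fixed $k\ge2$, both rates are optimal in the worst case as $\lambda\to\infty$. On balanced weighted stochastic block models with fixed parameters and nonzero intra-block connections, the partition has the optimal error $O(1/n)$. The previous guarantee there was $O(\sqrt{\log n/n})$ and assumed exact recovery of the blocks.

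## 1. Introduction

The nodes of a large dynamical network often move in groups, whose members respond almost identically to a disturbance although their individual dynamics differ. This coherence underlies model reduction for power grids and consensus networks, where each group is replaced by one node. To justify the replacement, one must know which graphs admit it and how accurate it can be.

Classical slow coherency theory [3] reads the groups off the slow modes of a second-order machine model. Error bounds for clustering-based reduction mostly concern identical agents, as in [8], and the survey [2] lists heterogeneous agents as an open problem.

A more recent frequency-domain theory allows heterogeneous nodes. Min, Pates and Mallada [14] show that a single aggregate node has error $O(1/\lambda_2(L))$. Min and Mallada treat two groups [12] and then $k$ groups [13]. The main theorem of [13] concerns a weighted stochastic block model with fixed parameters, balanced blocks and dominant intra-block connections, and it assumes that spectral clustering recovers the blocks exactly. It states that the error on a frequency band tends to zero, and its proof gives the rate $\sqrt{\log n/n}$. The same paper gives a rank-$k$ approximation with error $O(1/\lambda_{k+1}(L))$ on any graph, but that approximation is not a network. This leaves a question: *Does a large $\lambda_{k+1}(L)$ alone guarantee an accurate network of $k$ aggregate nodes, and at what rate?*

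In this paper we show that it does, and we determine the rate. Under the passivity and boundedness conditions of Assumption 1, and for large $\lambda=\lambda_{k+1}(L)$, the errors on the band are as follows.

| Graph | Clusters | Error | Optimality |
|---|---|---|---|
| Any undirected graph | Fractional | $k^{o(1)}\log\lambda/\lambda$ | Worst case, each fixed $k\ge2$ |
| Any undirected graph | Partition | $k^{o(1)}\sqrt{k/\lambda}$ | Worst case, $k\ge2$, up to $k^{o(1)}$ |
| Block model of [13], without recovery or dominance | Partition | $O(1/n)$ | Among all rank-$k$ models |

The reduced graph always has nonnegative weights. These guarantees are for a new construction, and we make no claim about the spectral clustering algorithm of [13].

The closest construction is the Markov chain compression of Fornace and Lindsey [7], which selects $k$ states and uses their hitting probabilities as memberships. Fractional memberships also appear in [5]. The a priori structure-preserving bound of [7] involves a nuclear norm that is at least $\sum_{i>k}1/\lambda_i(L)$, so it does not tend to zero even on complete graphs. We use $k$ artificial nodes in place of selected states. Higher-order Cheeger inequalities [9, 10, 11] also relate eigenvalues to clusters, but they do not produce a reduced dynamical model.

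Several of our tools are borrowed. The artificial nodes are a reversible form of Nummelin splitting [16], followed by Kron reduction [6]. We localize a spectral embedding as in [10], compare heat traces in the spirit of [1], and use a reweighting theorem from [4]. The rounding uses a discrete form of Moser's energy estimate [15], and the error analysis follows the duality and mass-lumping arguments of finite element theory.

Section 2 gives the model and the algorithm, and Section 3 explains its steps. Section 4 states the error bounds, and Section 5 gives matching examples. Proofs are in the appendices.

*Notation:* Norms are Euclidean or spectral unless marked. For matrices, $\ge$ is the entrywise order and $\succeq$ the semidefinite order. We write $X_a$ for column $a$ of $X$, $L^+$ for the pseudoinverse, $\lambda_i(L)$ for the $i$-th smallest eigenvalue, and $\mathbf 1_{\mathcal C}$ for an indicator vector. A *Laplacian* is a symmetric matrix with zero row sums and nonpositive off-diagonal entries. Throughout, $\ell=\log(ek)$.

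## 2. Preliminaries

### 2.1 Network Model

We use the model of [13]. Node $i\in[n]$ has a scalar transfer function $g_i(s)$, and $G=\mathrm{diag}\{g_i\}$. The nodes are coupled in negative feedback through $f(s)L$, where $L$ is a Laplacian. The transfer matrix from disturbances to outputs is
$$T_{yu}(s)=\big(G^{-1}(s)+f(s)L\big)^{-1}.$$
We fix $1\le k<n$ with $\lambda:=\lambda_{k+1}(L)>0$, and let $\lambda_+\le\lambda$ be the smallest positive eigenvalue of $L$. The columns of $V\in\mathbb R^{n\times k}$ are orthonormal eigenvectors for the $k$ smallest eigenvalues. Their span contains $\mathbf 1$.

### 2.2 Coherent Clusters and Structure-preserving Models

A *membership matrix* is a matrix $P\in\mathbb R^{n\times p}$ with $P\ge0$ and $P\mathbf 1=\mathbf 1$. Given such a $P$ without zero columns and a $p\times p$ Laplacian $\hat L$, the reduced model is
$$\hat T(s)=P\big(\hat G^{-1}(s)+f(s)\hat L\big)^{-1}P^T,\qquad \hat g_a(s)=\Big(\sum_iP_{ia}\,g_i^{-1}(s)\Big)^{-1},\tag{1}$$
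where $\hat G=\mathrm{diag}\{\hat g_a\}$. If $P$ has entries in $\{0,1\}$, it describes a partition, and (1) has exactly the form used in [13]. Otherwise node $i$ contributes the fraction $P_{ia}$ of its dynamics and of its input to cluster $a$.

### 2.3 Our Algorithm

> **Algorithm 1: Network Reduction via Hubs**
>
> **Data:** $(G,L,f)$, the number $k$, and a tolerance $\epsilon\in(0,1/4]$.
>
> 1. Build a hub extension $(D,\Theta,\Sigma)$ of $L$, as in Theorem 1.
> 2. Set $X=D^{-1}\Theta$ and $\hat L=\Sigma-\Theta^TX$.
> 3. Convert $X$ into fractional memberships or into a partition $P$, as in Theorem 2. Remove empty clusters from $\hat L$ by Kron reduction.
> 4. Aggregate the node dynamics as in (1).
>
> **Result:** $\hat T(s)$.

The first three steps do not use the node dynamics. The proofs specify these steps, but we do not analyze their running time.

## 3. Structure-Preserving Network Reduction via Hubs

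### 3.1 Hub Extension of the Laplacian

Kron reduction onto a set of terminals is accurate if grounding the terminals leaves no slow mode. A few original nodes rarely have this property, because one node has little influence on a large cluster. We therefore add new terminals, called hubs, while changing $L^+$ only slightly.

**Definition.** A *hub extension of $L$ with $p$ hubs and gap $\mu>0$* is a Laplacian
$$\mathcal L=\begin{bmatrix}D&-\Theta\\-\Theta^T&\Sigma\end{bmatrix}$$
on $n+p$ nodes, with $\Sigma$ a positive diagonal $p\times p$ matrix, such that

1. $D\succeq\mu I$;
2. $L':=D-\Theta\Sigma^{-1}\Theta^T$ has the same kernel as $L$, and $\|L'^+-L^+\|\le1/\mu$.

**Theorem 1.** *Every Laplacian with $\lambda=\lambda_{k+1}(L)>0$ has a hub extension with $p\le k$ hubs and gap*
$$\mu=\lambda\exp\big(-c_1\sqrt{\ell\log 2\ell}\big),$$
*where $c_1$ is an absolute constant.*

Appendix A contains the proof. Since $D$ is positive definite with nonpositive off-diagonal entries, $e^{-tD}\ge0$ and $D^{-1}\ge0$. Hence $X=D^{-1}\Theta$ is a membership matrix without zero columns, and $\hat L$ is a Laplacian with edge weights $\Theta_a^TX_b$.

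### 3.2 From Hubs to Clusters

The entry $X_{ia}$ is the probability that a random walk from $i$ reaches hub $a$ first. These probabilities must be trimmed, because many small entries can give a small cluster too much weight. For a membership matrix $P$, put $m=P^T\mathbf 1$ and
$$\|x\|_m^2=\sum_am_a|x_a|^2,\qquad \Omega(x)=\|x\|_m^2-\|Px\|^2=\sum_{a<b}P_a^TP_b\,|x_a-x_b|^2 .$$
The form $\Omega$ measures the overlap between clusters and vanishes for a partition.

**Theorem 2.** *Consider a hub extension with $p\le k$ hubs and gap $\mu$.*

1. *Let $\epsilon\in(0,1/4]$ and $\tau=\mu^{-1}\log(6\sqrt k/\epsilon)$. There is a membership matrix $P$ without zero columns such that, for all $x\in\mathbb C^p$,*
$$\|(X-P)x\|\le\epsilon\|x\|_m,\qquad \Omega(x)\le4\tau\,x^*\hat Lx+\epsilon^2\|x\|_m^2 .$$
2. *Let $\nu=55k\ell^2/\mu$. There is a partition $P$, possibly with empty clusters, such that $\|(X-P)x\|^2\le\nu\,x^*\hat Lx$ for all $x\in\mathbb C^p$.*

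Appendix B contains the proof.

## 4. Performance Analysis

### 4.1 Approximation Error Bound

Fix $\eta>0$ and write
$$\mathrm{err}(\hat T)=\sup_{s\in(-j\eta,j\eta)}\|T_{yu}(s)-\hat T(s)\|.$$

**Assumption 1.** The functions $g_i$ and $f$ are rational, and there are $\gamma,M,F>0$ such that:

1. $\mathrm{Re}\,g_i(s)\ge|g_i(s)|^2/\gamma$ and $\mathrm{Re}\,f(s)\ge0$ whenever $\mathrm{Re}\,s>0$;
2. $|g_i^{-1}(s)|\le M$ and $|f(s)|\ge F$ on $(-j\eta,j\eta)$.

These are the conditions of [13] on the dynamics, without its requirement that $f$ be real on the imaginary axis. In particular, $f(s)=1/s$ is allowed. We put $\rho=1+\gamma M$.

**Theorem 3.** *Let Assumption 1 hold, and let $L$ be any Laplacian with $\lambda=\lambda_{k+1}(L)>0$. Put $C_k=\exp(c\sqrt{\ell\log2\ell})=k^{o(1)}$, where $c$ is a suitable absolute constant. With $\epsilon=1/(4+\gamma F\lambda)$, Algorithm 1 returns a model (1) with at most $k$ nodes and the following properties.*

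1. *Both $\|T_{yu}\|_{\mathcal H_\infty}$ and $\|\hat T\|_{\mathcal H_\infty}$ are at most $\gamma$.*
2. *With fractional memberships,*
$$\mathrm{err}(\hat T)\le C_k\,\rho^2\,\frac{\log(2+\gamma F\lambda)}{F\lambda}.\tag{2}$$
3. *With a partition,*
$$\mathrm{err}(\hat T)\le C_k\,\rho^2\min\left\{\sqrt{\frac{k\gamma}{F\lambda}},\ \frac{k}{F\sqrt{\lambda\lambda_+}}\right\}.\tag{3}$$

*Proof sketch.* Replacing $L$ by $L'$ and reducing to the hubs each cost $\rho^2/(F\mu)$. An exact identity splits the remaining error into terms involving $X-P$ and an overlap term. Passivity bounds the energy $x^*\hat Lx$ of the relevant responses, and Theorem 2 then controls these terms. The full proof is in Appendix C.

### 4.2 Weighted Stochastic Block Model

Partition $[n]$ into $k$ blocks of sizes $n_a$. Join each pair of nodes from blocks $a$ and $b$ independently with probability $Q_{ab}$, by an edge of weight $W_{ab}\ge0$.

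**Corollary 4.** *Let Assumption 1 hold, and suppose that $d=\min_an_aQ_{aa}W_{aa}>0$.*

1. *Let $\delta_0\in(0,1)$, and suppose that $n_aQ_{aa}\ge16\log(n/\delta_0)$ for all $a$. With probability at least $1-\delta_0$, (2) and the first bound in (3) hold with $d/2$ in place of $\lambda$. The edges between blocks may be arbitrary.*
2. *Fix $k,Q,W,\gamma,M,\eta,f$ and a bound on the ratios $n_a/n_b$. With probability $1-e^{-\Omega(n)}$, the partition model has error $O(1/n)$. Every transfer matrix of rank at most $k$ has error $\Omega(1/n)$.*

Part 2 covers all networks in the main theorem of [13]. Our clusters need not coincide with the planted blocks, which is why no recovery assumption is needed.

## 5. Worst-Case Examples

We test the bounds on two explicit families, both with $f=1$ and $\eta=1$.

**Theorem 5.** *Fix $k\ge2$. For each statement below, there are networks with arbitrarily large $\lambda$ that satisfy it and satisfy Assumption 1 with $\gamma=F=1$ and $M=4$.*

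1. *Every model (1) given by a partition into at most $k$ clusters has error at least $\frac14\sqrt{k/\lambda}$.*
2. *Every model $Y(\hat G^{-1}(s)+\hat L)^{-1}Y^T$ has error at least $c_k\log\lambda/\lambda$, where $c_k>0$ depends only on $k$. Here $Y$ is any real matrix with at most $k$ columns, $\hat G$ is any invertible diagonal rational matrix, and $\hat L$ is any constant matrix.*

Appendix D contains the proof. Unstructured rank-$k$ models attain $O(1/\lambda)$ by [13]. The logarithm in (2) is therefore the cost of giving each reduced node its own dynamics. It remains even if signed memberships, signed weights and freely chosen node dynamics are allowed.

## 6. Conclusion

For undirected networks satisfying Assumption 1, a large $\lambda_{k+1}(L)$ suffices for an accurate reduction to $k$ aggregate nodes on a frequency band. For fixed $k\ge2$, the worst-case error has order $\log\lambda/\lambda$ with fractional memberships and $\lambda^{-1/2}$ with a partition. We do not know whether $C_k$ can be replaced by a power of $\log k$. Our absolute constants are large, and a practical version of the hub construction remains to be developed.

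## Appendix A. Proof of Theorem 1

By scaling, assume $\lambda=1$. The matrix $L_0=I-(I+L)^{-1}$ is a Laplacian with the same eigenvectors as $L$. It satisfies $0\preceq L_0\preceq I$ and $\lambda_{k+1}(L_0)=1/2$. Write $A_{il}$ for its edge weights and $L_{\mathcal R}$ for its principal submatrix on $\mathcal R\subseteq[n]$. Set
$$\kappa=\exp\big(c_0\sqrt{\ell\log2\ell}\big),\quad \beta=2500\ell^2,\quad J=\lceil\ell/\log\kappa\rceil,\quad t_q=\kappa^2\beta^q,\quad\delta=e^{-\kappa^2/2}.$$
We have $\log2\ell\le(\log\kappa)/c_0$, and hence $J\log\beta=O((\log\kappa)/c_0)$. For a large absolute constant $c_0$, it follows that
$$\kappa\ge10^8\ell,\qquad \kappa^J\ge ek,\qquad t_J\le\kappa^3,\qquad\delta\le(k\kappa)^{-13}.$$

### A.1 Auxiliary Lemmas

The first lemma finds a set on which the heat kernel is uniformly positive, up to an error of small norm.

**Lemma 6.** *If $\lambda_1(L_{\mathcal R})\le\kappa^{-3}$, there are a nonempty $\mathcal C\subseteq\mathcal R$, an index $q\in[J]$, and a symmetric $E$ with $\|E\|\le\delta$, such that*

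- *(a) $\lambda_1(L_{\mathcal C})\le1/5$;*
- *(b) $(e^{-t_qL_0}-E)_{il}\ge\kappa^{-2}/|\mathcal C|$ for all $i,l\in\mathcal C$;*
- *(c) $\|V^Te_i\|^2\le k\kappa^2/|\mathcal C|$ for all $i\in\mathcal C$.*

The second lemma removes that error without changing the action on $V$.

**Lemma 7.** *Let $K\ge0$ and $E$ be symmetric $n_0\times n_0$ matrices with $(K-E)_{il}\ge b/n_0>0$ for all $i,l$. Let $V_0\in\mathbb R^{n_0\times k}$, $0<\varepsilon<1$, and $\|E\|\le\delta\le b\varepsilon^2/(64k^2)$. Then there are a symmetric $\Delta$ and a set $\mathcal C'$ missing at most $2\varepsilon n_0$ indices such that*
$$\Delta V_0=0,\qquad\|\Delta\|\le\delta,\qquad K-\Delta\ge\frac b{8n_0}\mathbf 1_{\mathcal C'}\mathbf 1_{\mathcal C'}^T .$$

### A.2 Proof of Theorem 1

*Selecting the sets.* Start with $\mathcal R=[n]$. While $\mathcal R\neq\emptyset$ and $\lambda_1(L_{\mathcal R})\le\kappa^{-3}$, apply Lemma 6 and delete the resulting set from $\mathcal R$. This gives disjoint sets $\mathcal C_1,\dots,\mathcal C_p$ with $p\ge1$.

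By (a), each set supports a vector with Rayleigh quotient at most $1/5$ for $L_0$. An edge meets at most two of the sets, so the Rayleigh quotient is at most $2/5$ on the span of these vectors. Since $\lambda_{k+1}(L_0)=1/2$, we have $p\le k$.

Apply Lemma 7 on each $\mathcal C_a$ to the heat kernel in (b) and the corresponding rows of $V$, with $b=\kappa^{-2}$ and $\varepsilon=1/(32k^2\kappa^5)$. We obtain sets $\mathcal C_a'$ and matrices $\Delta_a$, which we extend by zero. The sum $\Delta=\sum_a\Delta_a$ is block diagonal, so $\|\Delta\|\le\delta$. Also $\Delta V=0$.

*The modified Laplacian.* Let $\bar t=\sum_{q=1}^Jt_q\le2\kappa^3$, and define
$$L'=\frac1{\bar t}\Big(\sum_{q=1}^J(I-e^{-t_qL_0})+\Delta\Big)=\varphi(L_0)+\frac{\Delta}{\bar t},\qquad \varphi(\theta)=\frac1{\bar t}\sum_{q=1}^J(1-e^{-t_q\theta}).$$
From $x/(1+x)\le1-e^{-x}\le x$ we get $\theta/(1+\kappa^3\theta)\le\varphi(\theta)\le\theta$.

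Both the range of $V$ and its orthogonal complement are invariant under $L'$. On the range, $L'=\varphi(L_0)$, so $0\preceq L'^+-L^+\preceq(\kappa^3+1)I$. On the complement,
$$L'\succeq \frac{L_0}{2\kappa^3}-\delta I\succeq\frac{L_0}{4\kappa^3}\succeq \frac{I}{8\kappa^3},\qquad L\succeq I .$$
Therefore $\ker L'=\ker L$, $\|L'^+-L^+\|\le8\kappa^3$, and $L'\succeq L_0/(4\kappa^3)$.

*The hubs.* Let $w=1/(32\kappa^5)$, and define
$$\Theta_a=w\mathbf 1_{\mathcal C_a'},\qquad\Sigma_{aa}=w|\mathcal C_a'|,\qquad D=L'+\Theta\Sigma^{-1}\Theta^T .$$
By Lemma 7, the off-diagonal entries of $L'$ are nonpositive. Within $\mathcal C_a'$ they are at most $-b/(8\bar t|\mathcal C_a|)\le-w/|\mathcal C_a'|$. So $D$ has nonpositive off-diagonal entries. Moreover $D\mathbf 1=\Theta\mathbf 1=w\mathbf 1_{\mathcal C'}$, where $\mathcal C'=\bigcup_a\mathcal C_a'$. Thus $\mathcal L$ is a Laplacian, and
$$D\succeq w\,\mathrm{diag}(\mathbf 1_{\mathcal C'}),\qquad D\succeq L'\succeq wL_0 .$$

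*The gap.* Let $y^TDy=w$, and let $y_{\mathcal S}$ denote $y$ set to zero outside $\mathcal S$. Then $\|y_{\mathcal C'}\|\le1$, $y^TL_0y\le1$, and $\|(I-VV^T)y\|\le\sqrt2$.

By (c), the squared row norms of $V$ on $\bigcup_a(\mathcal C_a\setminus\mathcal C_a')$ sum to at most $2\varepsilon k^2\kappa^2=1/(16\kappa^3)$. For the final set $\mathcal R$, it follows that
$$\|y_{\mathcal R^c}\|\le3+\|y\|/(4\kappa^{3/2}).$$
The stopping rule and $L_0\preceq I$ give
$$\|y_{\mathcal R}\|\le\kappa^{3/2}(y_{\mathcal R}^TL_0y_{\mathcal R})^{1/2}\le\kappa^{3/2}(1+\|y_{\mathcal R^c}\|).$$
Together these yield $\|y\|\le7\kappa^{3/2}+\|y\|/2$. Hence $D\succeq wI/(196\kappa^3)\succeq\kappa^{-9}I$, and the theorem holds with $\mu=\kappa^{-9}$. ∎

### A.3 Proofs of Auxiliary Lemmas

**Proof of Lemma 6.** *Choosing the time.* By interlacing, $L_{\mathcal R}$ has at most $k$ eigenvalues below $1/2$. Let $\zeta(t)=\sum e^{-t\theta}$, summed over these eigenvalues $\theta$. Since $\zeta(t_0)\le k$ and $\zeta(t_J)\ge1/e$, some $q\in[J]$ has $\zeta(t_{q-1})\le\kappa\zeta(t_q)$. Put $t=t_q$ and $\zeta=\zeta(t)$. The number $k'$ of eigenvalues of $L_{\mathcal R}$ below $\beta/t=1/t_{q-1}$ satisfies
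$$k'\le\min\{k,\ e\kappa\zeta\}.$$

Write $e^{-tL_{\mathcal R}}=\Psi\Psi^T+E$, where the columns of $\Psi$ are the unit eigenvectors with $\theta<1/2$, scaled by $e^{-t\theta/2}$. Then $\|E\|\le\delta$ and $\|\Psi\|\le1$. Extend both matrices by zero outside $\mathcal R$. Let $\psi_i$ be row $i$ of $\Psi$ and $r_i=\|\psi_i\|$, so that $\sum_ir_i^2=\zeta$.

The probability vector $(e^{-t\theta}/\zeta)$ has entropy at most $\log k$, and $\zeta\ge1/e$. This gives
$$\sum_{i<l}A_{il}\|\psi_i-\psi_l\|^2=\sum\theta e^{-t\theta}\le\ell\zeta/t.\tag{4}$$

*Many pairs of rows are close.* For $r_i,r_l>0$, let $\omega_i=\psi_i/r_i$ and
$$d_{il}^2=\|\omega_i-\omega_l\|^2+\log^2(r_i/r_l).$$
We have $\|\psi_i-\psi_l\|^2=(r_i-r_l)^2+r_ir_l\|\omega_i-\omega_l\|^2$ and $r_ir_l\log^2(r_i/r_l)\le(r_i-r_l)^2$. Hence $r_ir_ld_{il}^2\le\|\psi_i-\psi_l\|^2$.

Define $N_{il}=r_ir_le^{-600\ell d_{il}^2}$, with $N_{il}=0$ if $r_ir_l=0$. The Gaussian kernel is positive semidefinite, so $N\succeq0$. Also $\mathrm{tr}\,N=\zeta$, and by (4),
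$$\mathrm{tr}(L_0N)=\sum_{i<l}A_{il}(N_{ii}+N_{ll}-2N_{il})\le(1+1200\ell)\frac{\ell\zeta}t\le\frac{\beta\zeta}{2t}.$$
As $N$ is supported on $\mathcal R\times\mathcal R$, its compression to the lowest $k'$ eigenvectors of $L_{\mathcal R}$ has trace at least $\zeta/2$. Thus $\|N\|_F^2\ge\zeta^2/(4k')$. Pairs with $d_{il}>1/20$ contribute at most $e^{-3\ell}\zeta^2\le\zeta^2/(8k')$. Therefore
$$\sum_{(x,i):\,d_{xi}\le1/20}r_x^2r_i^2\ge\frac{\zeta^2}{8k'}\ge\frac\zeta{8e\kappa}.\tag{5}$$

*Choosing a ball.* For each node $x$, let $h_x(i)=\max\{0,\ r_x/4-\|\psi_i-\psi_x\|\}$. Its support $\mathcal B_x$ lies in $\mathcal R$. If $d_{xi}\le1/20$, then $\|\psi_i-\psi_x\|\le r_x/8$ and $h_x(i)\ge r_i/9$. By (5),
$$\sum_xr_x^2\|h_x\|^2\ge\zeta/(1800\kappa).$$
If $i\in\mathcal B_x$, then $\psi_x^T\omega_i\ge r_x/2$. Hence $\sum_{x:\,i\in\mathcal B_x}r_x^2\le4\|\Psi\omega_i\|^2\le4$. Since $h_x(i)$ is a 1-Lipschitz function of $\psi_i$, (4) gives
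$$\sum_xr_x^2\,h_x^TL_0h_x\le8\ell\zeta/\kappa^2 .$$
Averaging with weights $r_x^2/\zeta$, we find an $x$ for which $h=h_x$ satisfies
$$\|h\|^2-100\,h^TL_0h\ge1/(2000\kappa).$$
Write $r=r_x$ and $\mathcal B=\mathcal B_x$. For $i,l\in\mathcal B$ we have $\psi_i^T\psi_l\ge(3r/4)^2-(r/4)^2=r^2/2$. Since $\|\Psi\|\le1$, this implies $|\mathcal B|r^2\le2$.

*Trimming.* Let $\mathcal C=\{i\in\mathcal B:\|V^Te_i\|^2\le k\kappa^2/|\mathcal B|\}$, which satisfies (c). At most $|\mathcal B|/\kappa^2$ nodes are removed, and $h\le r/4$. Hence
$$\|h-h_{\mathcal C}\|^2\le1/(8\kappa^2)\le\|h\|^2/100 .$$
So $\|h_{\mathcal C}\|\ge0.9\|h\|$ and $(h_{\mathcal C}^TL_0h_{\mathcal C})^{1/2}\le0.2\|h\|$, which proves (a).

Finally, $|\mathcal C|r^2/2\ge8\|h_{\mathcal C}\|^2\ge\kappa^{-2}$. Expanding in powers of $I-L_0\ge0$ shows that $e^{-tL_0}\ge e^{-tL_{\mathcal R}}$ on $\mathcal R\times\mathcal R$. This proves (b). ∎

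**Proof of Lemma 7.** We use the following case of [4, Theorem 2]. For any $\alpha>0$ there is a diagonal $\Gamma_0$ with entries in $[0,1]$, at most $k/\alpha$ of them different from $1$, such that an orthonormal basis $U$ of the range of $\Gamma_0V_0$ has squared row norms at most $\alpha$. Take $\alpha=h/n_0$, where $h=k/\varepsilon$.

For $\sigma\in[0,1]^{n_0}$, put $S=\mathrm{diag}(\sigma)$ and
$$\mathcal F(\sigma)_i=\max\Big\{0,\ 1-\frac{32\sqrt{hn_0}}b\,\|e_i^TESU\|\Big\}.$$
Since $\|E(S-S')U\|_F\le\delta\sqrt{h/n_0}\,\|\sigma-\sigma'\|$, this map is a contraction of $[0,1]^{n_0}$ with constant $32h\delta/b\le1/(2h)$. Let $\sigma$ be its fixed point. As $\mathcal F(0)=\mathbf 1$, we have $\|\mathbf 1-\sigma\|\le\sqrt{n_0}/(2h)$.

It follows that at most $n_0/h^2\le\varepsilon n_0$ entries of $\sigma$ are below $1/2$. It also follows that $\|(I-S)U\|\le1/2$, so $\|(U^TS^2U)^{-1}\|\le4$. Define
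$$\Pi=SU(U^TS^2U)^{-1}U^TS,\qquad\Gamma=S\Gamma_0,\qquad\Delta=\Gamma(I-\Pi)E(I-\Pi)\Gamma .$$
The matrix $\Pi$ is the orthogonal projector onto the range of $\Gamma V_0$. Hence $\Delta V_0=0$ and $\|\Delta\|\le\delta$.

If $\sigma_i>0$, the fixed point equation gives $\|e_i^TESU\|\le b/(32\sqrt{hn_0})$. Then $|(E\Pi)_{il}|\le b/(8n_0)$ for every $l$. Also $\Pi_{ii}\le4h/n_0$ for all $i$, so $|(\Pi E\Pi)_{il}|\le4h\delta/n_0\le b/(16n_0)$. Consequently
$$\Delta_{il}\le\Gamma_{ii}\Gamma_{ll}\big(E_{il}+b/(2n_0)\big)$$
for all $i,l$, both sides being zero when $\Gamma_{ii}\Gamma_{ll}=0$. Since $K_{il}\ge\Gamma_{ii}\Gamma_{ll}K_{il}$, we get $(K-\Delta)_{il}\ge\Gamma_{ii}\Gamma_{ll}\,b/(2n_0)$. Take $\mathcal C'=\{i:\Gamma_{ii}\ge1/2\}$. ∎

## Appendix B. Proof of Theorem 2

**Part 1.** Let $R=e^{-\tau D}X\ge0$ and $X^\tau=X-R=\int_0^\tau e^{-tD}\Theta\,dt\ge0$. Let $q_i$ be the sum of row $i$ of $R$. In that row, delete the entries below $q_i/(2k)$ and rescale the others to restore the sum. Call the result $R'$, and put $P=X^\tau+R'$.

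At most half of each row sum is deleted, so $R'\le2R$. Thus $P$ is a membership matrix with $X^\tau\le P\le2X$ and $|P-X|\le R$.

Put $\epsilon_0=e^{-\tau\mu}=\epsilon/(6\sqrt k)$. Then $\|R_a\|\le\epsilon_0\|X_a\|$, so $0<\|X_a\|\le2\|P_a\|\le2\sqrt{m_a}$. Therefore
$$\|(X-P)x\|\le2\epsilon_0\sum_a|x_a|\sqrt{m_a}\le\epsilon\|x\|_m .$$

Since $e^{-tD}X_b\le X_b$, we have $(X_a^\tau)^TX_b\le\tau\,\Theta_a^TX_b$. For $a\ne b$, it follows that
$$P_a^TP_b\le(X_a^\tau)^TP_b+P_a^TX_b^\tau+R_a'^TR_b'\le4\tau|\hat L_{ab}|+R_a'^TR_b' .$$
If $R'_{ia}>0$, then $q_i\le2kR_{ia}$. Hence
$$\sum_bR_a'^TR_b'=\sum_iR'_{ia}q_i\le4k\|R_a\|^2\le16k\epsilon_0^2m_a .$$
Using $|x_a-x_b|^2\le2|x_a|^2+2|x_b|^2$ on these terms gives $\Omega(x)\le4\tau x^*\hat Lx+32k\epsilon_0^2\|x\|_m^2$. Finally, $32k\epsilon_0^2\le\epsilon^2$.

**Part 2.** Let $\vartheta=1/\ell\le1$ and $\alpha=(1+\vartheta)/2$. For $\phi,\phi'\ge0$ and real $v,v'$, we claim that
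$$(\phi^\alpha v-\phi'^\alpha v')^2\le\frac4\vartheta(\phi-\phi')(\phi^\vartheta v^2-\phi'^\vartheta v'^2)+\frac{10}{\vartheta^2}\max(\phi,\phi')^{1+\vartheta}(v-v')^2.\tag{6}$$
By symmetry and homogeneity, take $\phi=1$ and $\phi'=1-\theta$ with $\theta\in[0,1]$. The left side is at most $2(v-v')^2+2\theta^2v'^2$. Since $1-(1-\theta)^\vartheta\ge\vartheta\theta$,
$$\theta(v^2-\phi'^\vartheta v'^2)\ge\vartheta\theta^2v'^2-2\theta|v'||v-v'|\ge\frac\vartheta2\theta^2v'^2-\frac2\vartheta(v-v')^2 .$$
These two estimates prove (6).

Fix $x\in\mathbb R^p$ and a hub $a$. On the extended graph, let $\phi=(X_a,e_a)$ and $v=(Xx,x)-x_a\mathbf 1$. The entrywise products $\phi^\vartheta v^2$ and $\phi^\alpha v$ vanish at every hub, while $\mathcal L\phi$ vanishes on $[n]$.

Sum (6) over the weighted edges of $\mathcal L$. The first term on the right sums to a multiple of $(\phi^\vartheta v^2)^T\mathcal L\phi=0$. The left side sums to at least $\mu\|\phi^\alpha v\|^2$, because $D\succeq\mu I$.

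Now sum over $a$. On each edge, the factors $\max(\phi,\phi')^{1+\vartheta}$ add up to at most $2$. The vector $(Xx,x)$ has energy $x^T\hat Lx$. Hence
$$\sum_{i,a}X_{ia}^{1+\vartheta}\big((Xx)_i-x_a\big)^2\le\frac{20\ell^2}\mu\,x^T\hat Lx .$$

Assign node $i$ to cluster $a$ with probability proportional to $X_{ia}^{1+\vartheta}$. The normalizing sum is at least $k^{-\vartheta}\ge1/e$. So $B=(X-P)^T(X-P)$ satisfies $\mathbb EB\preceq55\ell^2\mu^{-1}\hat L$. Thus $B$ vanishes on $\ker\hat L$ almost surely, and $\mathbb E\,\mathrm{tr}(\hat L^+B)\le\nu$. Some outcome therefore has $B\preceq\nu\hat L$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4

### C.1 Proof of Theorem 3

*Passivity estimates.* Write $Z=G^{-1}(s)=\mathrm{diag}\{z_i\}$ and $\hat Z=\hat G^{-1}(s)$. By the minimum principle, $g_i$ has no zero in the open right half-plane. So $\mathrm{Re}\,z_i\ge1/\gamma$ there, and on the band by continuity.

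Suppose that $(\hat Z+f\hat L)\xi=P^Tv$ with $\|v\|\le1$. Multiply by $\xi^*$ and take real parts. Since $\|P\xi\|\le\|\xi\|_m$, we obtain
$$\|P\xi\|\le\|\xi\|_m\le\gamma.\tag{7}$$
When all $m_a>0$, the matrix $\hat Z+f\hat L$ has positive definite Hermitian part and is invertible. The argument applies to any Laplacian, and to $P=I$. This proves part 1, and it shows that the error is at most $2\gamma$.

By continuity, it suffices to bound the error at points of the band that are not poles of $f$. At such points, the same equation and (7) give
$$\|v-ZP\xi\|\le\rho,\qquad\xi^*\hat L\xi\le\gamma\rho/F.\tag{8}$$

*Empty clusters.* In the partition case, suppose that $\xi$ is supported on the empty clusters and $\xi^*\hat L\xi=0$. Theorem 2 gives $X\xi=P\xi=0$, so $\Sigma\xi=\hat L\xi+\Theta^TX\xi=0$. The block of $\hat L$ on the empty clusters is therefore positive definite. Its Schur complement is a Laplacian, by the argument in Section 3.1.

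By block inversion, this Kron reduction leaves $P(\hat Z+f\hat L)^{-1}P^T$ unchanged, where $\hat Z_{aa}=0$ for an empty cluster. We may thus keep the empty clusters below, and (7) and (8) still hold.

*Passing to the hubs.* Let $T'=(Z+fL')^{-1}$. As $L$ and $L'$ have the same kernel,
$$T_{yu}-T'=f^{-1}(I-T_{yu}Z)(L^+-L'^+)(I-ZT').$$
This has norm at most $\rho^2/(F\mu)$.

For any $y$ and $x=\Sigma^{-1}\Theta^Ty$, we have
$$y-Xx=D^{-1}L'y,\qquad\hat Lx=X^TL'y,\qquad x^*\hat Lx\le y^*L'y.\tag{9}$$
The two identities follow by substitution. For the inequality, $y^*L'y$ is the $\mathcal L$-energy of $(y,x)$, and $x^*\hat Lx$ is the least energy among vectors with hub values $x$.

Take unit vectors $u,v\in\mathbb C^n$. Put $y=T'u$, $x=\Sigma^{-1}\Theta^Ty$ and $\xi=(\hat Z+f\hat L)^{-1}P^Tv$. Then $fL'y=u-Zy$, and (7)–(9) give
$$\|y\|\le\gamma,\qquad\|u-Zy\|\le\rho,\qquad\|y-Xx\|\le\frac\rho{F\mu},\qquad x^*\hat Lx\le\frac{\gamma\rho}F .$$
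We have $v^T\hat Tu=(P\xi)^Tu$ and $v^TPx=\xi^T\hat Zx+(X\xi)^T(u-Zy)$. Combining these gives the identity
$$v^T(T'-\hat T)u=(v-ZP\xi)^T(y-Px)+\big((X-P)\xi\big)^T(u-Zy)+\xi^T(\hat Z-P^TZP)x .$$
Its last term equals $\sum_iz_i\sum_{a<b}P_{ia}P_{ib}(\xi_a-\xi_b)(x_a-x_b)$. By Cauchy–Schwarz,
$$|v^T(T_{yu}-\hat T)u|\le\frac{2\rho^2}{F\mu}+\rho\|(X-P)x\|+\rho\|(X-P)\xi\|+M\sqrt{\Omega(x)\Omega(\xi)}.\tag{10}$$

*Fractional memberships.* Note that $\tau\ge1/\mu\ge1/\lambda$ and $\gamma\epsilon\le\tau/F$. If $4\tau\rho>\gamma F$, the error is at most $2\gamma\le8\tau\rho/F$.

Otherwise $\|y-Xx\|\le\gamma$ and $4\tau x^*\hat Lx\le\gamma^2$. By Theorem 2,
$$\|x\|_m\le\|Px\|+\sqrt{\Omega(x)}\le3\gamma+2\epsilon\|x\|_m ,$$
so $\|x\|_m\le6\gamma$. The two middle terms of (10) then sum to at most $7\rho\gamma\epsilon$. Both $\Omega(x)$ and $\Omega(\xi)$ are at most $4\tau\gamma\rho/F+36\epsilon^2\gamma^2$. In either case the error is $O(\rho^2\tau/F)$. Substituting $\tau$ and $\mu$ proves (2).

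*Partition.* Here $\Omega=0$, so the right side of (10) is at most
$$\frac{2\rho^2}{F\mu}+\rho\sqrt\nu\Big(\sqrt{x^*\hat Lx}+\sqrt{\xi^*\hat L\xi}\Big).\tag{11}$$
If $\gamma F\mu\ge1$, this is at most $4\rho^2\sqrt{\gamma\nu/F}$. If $\gamma F\mu<1$, the trivial bound $2\gamma$ is below that quantity. This proves the first bound in (3).

For the second bound, put $\chi=\|L'^+\|\le1/\lambda_++1/\mu$. By (9),
$$x^*\hat Lx\le\chi\|L'y\|^2\le\chi\rho^2/F^2 .$$
Let $y_0$ be the projection of $X\xi$ onto $\ker L'$, and let $\xi_0=\Sigma^{-1}\Theta^Ty_0$. By (9), $X\xi_0=y_0$ and $\hat L\xi_0=0$. Minimizing the energy over the hub values gives $(X\xi)^*L'X\xi\le\xi^*\hat L\xi$. Hence $\|X(\xi-\xi_0)\|^2\le\chi\,\xi^*\hat L\xi$.

For a partition, $f\hat L\xi=P^T(v-ZP\xi)$. Multiplying by $(\xi-\xi_0)^*$ yields
$$F\,\xi^*\hat L\xi\le\rho\|P(\xi-\xi_0)\|\le\rho(\sqrt\chi+\sqrt\nu)\sqrt{\xi^*\hat L\xi}.$$
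So (11) is $O\big(\rho^2(\nu+\sqrt{\nu/\lambda_+})/F\big)$. Since $\lambda_+\le\lambda$, the second bound follows. ∎

### C.2 Proof of Corollary 4

We use the matrix Chernoff bound [17, Theorem 1.1]. For independent positive semidefinite $N\times N$ matrices $Y_e$ with $\|Y_e\|\le r$ and $\lambda_1(\sum\mathbb EY_e)=b$,
$$\Pr\Big[\lambda_1\Big(\sum Y_e\Big)\le b/2\Big]\le Ne^{-b/(8r)} .$$

For part 1, apply it to the Laplacian $L^{(a)}$ of block $a$ on $\mathbf 1^\perp$, with $b=n_aQ_{aa}W_{aa}$ and $r=2W_{aa}$. With probability at least $1-\delta_0$, every block has $\lambda_2(L^{(a)})\ge d/2$. Since $L\succeq\bigoplus_aL^{(a)}$, we get $\lambda\ge d/2$. Both bounds decrease in $\lambda$.

For part 2, consider $\mathbb EL$. On vectors with zero sum in each block, its eigenvalues are at least $d=\Omega(n)$. On block-constant vectors, its Rayleigh quotient is
$$\frac{\sum_{a<b}n_an_bQ_{ab}W_{ab}(x_a-x_b)^2}{\sum_an_ax_a^2}.$$
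Hence its kernel has dimension at most $k$, and its positive eigenvalues are $\Omega(n)$. Almost surely $\ker\mathbb EL\subseteq\ker L$. The Chernoff bound on $(\ker\mathbb EL)^\perp$ gives $\lambda\ge\lambda_+=\Omega(n)$ with probability $1-e^{-\Omega(n)}$. Then (3) gives $O(1/n)$.

Conversely, fix a point $s$ of the band that is not a pole of $f$. A matrix of rank at most $k$ annihilates some unit vector $u=(Z+fL)y$ with $y$ in the span of the first $k+1$ eigenvectors of $L$. Then
$$\|T_{yu}u\|=\|y\|\ge\frac1{M+|f(s)|\lambda},$$
and $\lambda\le2n\max_{a,b}W_{ab}$. ∎

## Appendix D. Proof of Theorem 5

**Part 1.** Take $k$ cliques of $N$ nodes with edge weights $k$, and join all their nodes to one center by edges of weight $1$. Let $g_i=1/(s+1)$. The eigenvalues of $L$ are $0$, then $1$ with multiplicity $k-1$, and then $\lambda=kN+1$.

Consider the center and one node from each clique. Two of these $k+1$ nodes lie in the same cluster. Let $\mathcal A$ be a clique containing one of the two, let $\mathcal B$ be another clique, and put $v=(\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal B})/\sqrt{2N}$.

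The entries of $T_{yu}(0)v=v/2$ at the two nodes differ by at least $1/(2\sqrt{2N})$, while those of $\hat T(0)v$ agree. The error is therefore at least $1/(4\sqrt N)\ge\frac14\sqrt{k/\lambda}$.

**Part 2.** Implied constants may depend on $k$.

*The network.* Let $\sigma=2^J$ with $J$ large. For $-J\le l\le J$, level $l$ has $2^{|l|}$ nodes. For $0\le l<J$, join levels $l$ and $l+1$ by a complete bipartite graph with equal weights of total $\sigma2^l$. Mirror this on the negative levels. The resulting component has $n_0=4\sigma-3$ nodes. Add $k-2$ isolated nodes.

At a node of level $l$, let $a_i=1$ if $|l|\le J/2$ and $a_i=0$ otherwise, and let $b_i=\mathrm{sgn}\,l$. At isolated nodes let $a_i=b_i=0$. Define
$$g_i^{-1}(s)=s+2+\frac{a_i}{s+1}+\frac{b_i}{s+2}.$$
Assumption 1 holds with the stated constants.

*Its spectrum.* All degrees in the large component lie in $[\sigma/2,2\sigma]$. On vectors supported there with zero sum in each level, $L$ acts by multiplication by the degree.

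Now let $y$ be constant on levels and zero at levels $\pm J$ and at the isolated nodes. Put $\alpha_l=2^{l/2}y_l$ for $l\ge0$. The energy of the positive half is
$$\sigma\sum_{l=0}^{J-1}\big(\alpha_l-\alpha_{l+1}/\sqrt2\big)^2\ge\sigma(1-2^{-1/2})^2\sum_{l\ge0}\alpha_l^2 ,$$
and the negative half is the same. We imposed $k$ constraints on the level-constant vectors, so $\sigma/12\le\lambda\le4\sigma$.

Let $h$ equal $\mathrm{sgn}(l)(1-2^{-|l|})$ on level $l$ and zero at isolated nodes. Then $Lh$ equals $\pm1/2$ on levels $\pm J$ and vanishes elsewhere. Let $U\in\mathbb R^{n\times k}$ have as columns the normalized indicator of the large component, the vector $h/\|h\|$, and the indicators of the isolated nodes. These columns are orthonormal and $\|LU\|\le1$. Hence $\|UU^T-VV^T\|=O(1/\sigma)$.

Since $\|LT_{yu}\|\le\rho$, we get $\|(I-UU^T)T_{yu}\|=O(1/\sigma)$ on the band. Substituting this into $U^T(Z+L)T_{yu}=U^T$ gives
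$$T_{yu}=UH^{-1}U^T+O(1/\sigma),\qquad H(s)=(s+2)I+\frac{A_1}{s+1}+\frac{A_2}{s+2}+U^TLU .$$
Here $A_1=U^T\mathrm{diag}(a)U$ and $A_2=U^T\mathrm{diag}(b)U$. Both $\|H\|$ and $\|H^{-1}\|$ are $O(1)$.

*An accurate model forces $A_1$ and $A_2$ almost to commute.* Suppose that a model has error at most $\varepsilon$, where $1/\sigma\le\varepsilon\le J/\sigma$. Then $\hat TUH=U+O(\varepsilon)$. So $Y$ has rank $k$, and its range has a real orthonormal basis $U'=U+O(\varepsilon)$.

Normalize the columns of $Y$, absorbing the scaling into $\hat G$ and $\hat L$, and write $Y=U'B$. Compressing $\hat T$ by $U'$ and inverting gives
$$\hat G^{-1}(s)+\hat L=B^TH(s)B+O(\varepsilon)$$
at all but finitely many points of the band.

The off-diagonal entries on the left do not depend on $s$. The functions $1$, $s$, $1/(s+1)$ and $1/(s+2)$ are linearly independent on the band. Hence the off-diagonal entries of $B^TB$, $B^TA_1B$ and $B^TA_2B$ are $O(\varepsilon)$. As $B$ has unit columns, it is within $O(\varepsilon)$ of an orthogonal matrix. It follows that
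$$\|A_1A_2-A_2A_1\|=O(\varepsilon).\tag{12}$$

*The commutator.* By the mirror symmetry, the $(1,2)$ entry of the commutator is $\big((A_1)_{11}-(A_1)_{22}\big)(A_2)_{12}$. On each level, $\sum_i(1-h_i^2)=2-2^{-|l|}\in[1,2]$. So $\|h\|^2=n_0-O(J)$, and $(A_2)_{12}\ge\|h\|/\sqrt{n_0}\to1$. Since $\sum_ia_i=O(\sqrt\sigma)$,
$$(A_1)_{11}-(A_1)_{22}=\frac1{n_0}\sum_ia_i(1-h_i^2)-O(J\sigma^{-3/2})\ge\frac J{5\sigma}$$
for large $J$.

By (12), $\varepsilon\ge c'_kJ/\sigma$ for some $c_k'>0$. For large $J$ this excludes $\varepsilon=1/\sigma$. Every model therefore has error at least $\min(1,c_k')J/\sigma\ge c_k\log\lambda/\lambda$. ∎
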